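# A Sharp Growth Exponent and Rigidity for Weakly Continuous Quasimonotone Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Extragradient methods for pseudomonotone variational inequalities are usually analyzed for Lipschitz, weakly sequentially continuous operators. In this paper, we determine how restrictive hypotheses of this kind are. Let $F:E\to E^*$ be quasimonotone and weakly sequentially continuous on the whole space, and suppose that $F$ does not vanish identically on any ball. If $E$ is $p$-uniformly smooth, $F$ is Lipschitz (or Osgood continuous) on bounded sets and $\|Fx\|=o(\|x\|^{(p-1)/(p+1)})$, then $F$ is completely continuous. If instead the Lipschitz constant of $F$ on the ball of radius $R$ is $o(R^{(p-1)/(p+1)})$, then $F$ is monotone or completely continuous. The exponent is optimal in infinite dimensional Hilbert spaces, where it equals $1/3$, and in $L_r[0,1]$, $1<r<\infty$, with $p=\min\{r,2\}$. When $F$ has a global Osgood modulus of continuity, the same alternative holds in every real Banach space. It fails for every non-Osgood modulus in every infinite dimensional uniformly convex or uniformly smooth space.

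**Keywords** Variational inequality problem, pseudomonotone operator, weak sequential continuity, Osgood condition, Banach spaces

**MSC(2010)** 47H05, 47J20, 46B20.

## 1. Introduction

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subset E$ and an operator $F:E\to E^*$. The variational inequality problem asks for $x^*\in C$ with
$$\langle Fx^*,y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$
For monotone Lipschitz operators on a Hilbert space, (1.1) can be solved by the extragradient method of Korpelevich [10], or by the method of Tseng [13]:
$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n).\tag{1.2}$$

Much later work replaces monotonicity by pseudomonotonicity in the sense of Karamardian [8]. In infinite dimensions, Ceng, Teboulle and Yao [3] did so for *completely continuous* operators, which map weakly convergent sequences to norm convergent ones. This excludes even the identity. Vuong [14] weakened the requirement to weak sequential continuity. Boţ, Csetnek and Vuong [1] analyzed (1.2) under the hypothesis
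$$F\text{ is pseudomonotone, Lipschitz and weakly sequentially continuous on the whole space.}\tag{1.3}$$
Recently, Jude, Ugwunnadi and Ali [7] used (1.3) for an inertial Tseng method for split problems in uniformly smooth, 2-uniformly convex spaces.

Examples satisfying (1.3) are hard to find. The non-monotone example on $\ell_2$ in [1, Example 2.1] has rank one. The operator $Fx(t)=e^{-\|x\|}\int_0^tx(s)\,ds$ of [7, Example 4.1] is not weakly sequentially continuous: for an orthonormal sequence $(e_n)$ in $L_2[0,1]$, the functions $F(x+e_n)$ converge to $e^{-\sqrt{\|x\|^2+1}}\int_0^tx(s)\,ds$. This suggests two questions.

1. Does (1.3) admit operators that are neither monotone nor completely continuous?
2. How far must the Lipschitz condition be relaxed, at large or at small distances, before such operators appear?

The closest earlier results known to us concern operators of a special form. Karamardian, Schaible and Crouzeix [9] characterized generalized monotone affine maps. Debreu and Koopmans [5] showed that quasiconvexity of a sum of nonconstant functions of separate variables forces all but one summand to be convex, and Crouzeix and Hassouni [4] developed the analogue for operators. It is also known that $F$ is monotone if $F-\xi$ is quasimonotone for every $\xi\in E^*$ (see [11, Proposition 2]).

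In this paper, we answer both questions with no assumption on the form of $F$. Let $F$ be quasimonotone and weakly sequentially continuous on $E$, and not identically zero on any ball. For $1<p\le2$ put
$$\vartheta=\frac{p-1}{p+1}.$$

- If $E$ is $p$-uniformly smooth, $F$ is Osgood continuous on bounded sets and $\|Fx\|=o(\|x\|^\vartheta)$, then $F$ is completely continuous (Theorem 3.1).
- If $E$ is $p$-uniformly smooth and the Lipschitz constant of $F$ on the ball of radius $R$ is $o(R^\vartheta)$, then $F$ is monotone or completely continuous (Theorem 3.2).
- If $F$ has a global Osgood modulus, this alternative holds in every Banach space (Theorem 3.3). In particular it holds under (1.3).

In Section 4 we show that $o$ cannot be replaced by $O$ in infinite dimensional Hilbert spaces, in $\ell_p$, or in $L_r[0,1]$ with $p=\min\{r,2\}$. We also show that Osgood's condition is necessary in every infinite dimensional uniformly convex or uniformly smooth space, and that operators vanishing on a ball are real exceptions.

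Our proofs borrow three ideas. Compensating a displacement by a second one in an independent direction goes back to [5]; here weakly null sequences supply that direction. Iterated limits are used as for the spreading models of Brunel and Sucheston [2]. Lemma 3.2 is modelled on Osgood's uniqueness theorem for differential equations [12].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $B_R$ for the closed ball of radius $R$ about $0$.

**Definition 2.1.** An operator $F:E\to E^*$ is called

1. *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$;
3. *quasimonotone* if $\langle Fy,x-y\rangle>0$ implies $\langle Fx,x-y\rangle\ge0$;
4. *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $\langle Fx_n,z\rangle\to\langle Fx,z\rangle$ for all $z\in E$;
5. *completely continuous at $x$* if $x_n\rightharpoonup x$ implies $\|Fx_n-Fx\|\to0$.

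Each of 1 and 2 implies the next property, and a positive function times a monotone operator is pseudomonotone. In reflexive spaces, 4 is the usual weak-to-weak continuity. In general it is weaker.

We write $\operatorname{supp}F$ for the norm closure of $\{x:Fx\ne0\}$. Thus $\operatorname{supp}F=E$ unless $F$ vanishes on a ball. A set $V\subset E$ is called *s-open* if every sequence converging weakly to a point of $V$ lies eventually in $V$. Such a set is norm open.

**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1dt/\omega(t)=\infty$. The operator $F$ *has modulus $\omega$* on a set if $\|Fx-Fy\|\le\omega(\|x-y\|)$ there. It is *Osgood continuous* on that set if this holds with an Osgood modulus.

Lipschitz and log-Lipschitz operators are Osgood continuous.

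**Remark 2.1.** (T1) If $F$ is uniformly continuous on bounded sets, the points at which it is completely continuous form a norm closed set.

(T2) Let $1<p,q<\infty$. Suppose that $G:\ell_p\to\ell_q$ is bounded on bounded sets and that its $k$th coordinate is a continuous function of $x_1,\dots,x_k$ for each $k$. Then $G$ is weak-to-weak sequentially continuous.

The space $E$ is *$p$-uniformly smooth*, $1<p\le2$, if its modulus of smoothness is $O(\tau^p)$. Such spaces are reflexive. Hilbert spaces are 2-uniformly smooth, and $L_r$ and $\ell_r$ are $\min\{r,2\}$-uniformly smooth for $1<r<\infty$.

**Lemma 2.1.** [15] *If $E$ is $p$-uniformly smooth, there is $c_E>0$ such that*
$$\|x+y\|^p\le\|x\|^p+p\langle J_px,y\rangle+c_E\|y\|^p,\quad\forall\,x,y\in E,$$
*where $J_p:E\to E^*$ is the duality mapping with $\|J_px\|=\|x\|^{p-1}$.*

**Lemma 2.2.** [6] *For every normalized basic sequence $(f_k)$ in a superreflexive space there are $1<q<\infty$ and $c>0$ such that $\|\sum_ka_kf_k\|\le c\|a\|_q$ for all $a\in\ell_q$.*

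We fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along it. A statement holds for *most* $n$ if it holds on a set in the ultrafilter. For double sequences, $\operatorname{LIM}$ stands for $\operatorname{Lim}_k\operatorname{Lim}_n$.

## 3. Main results

We prove four lemmas and then three theorems. The standing hypotheses are as follows.

**Assumption A**

(A1) $E$ is a real Banach space and $F:E\to E^*$ is quasimonotone on $E$.

(A2) $F$ is weakly sequentially continuous on $E$.

(A3) $F$ is Osgood continuous on every ball. The modulus may depend on the ball.

By (A3), $F$ is bounded on bounded sets. Let $\mathcal W$ be a linear space of weakly null sequences $w=(w_n)$ in $E$, with $|w|=\sup_n\|w_n\|$. For $r\ge0$ define
$$\nu_r(x)=\sup\{\operatorname{Lim}\langle F(x+w_n),v_n\rangle:\ w,v\in\mathcal W,\ |w|\le r,\ |v|\le1\}.$$
This is nonnegative and nondecreasing in $r$. If $F$ has modulus $\omega$ on $B_{R+r}$, then $\nu_r$ has modulus $\omega$ on $B_R$. We use the following two facts constantly. For $x,z\in E$ and $w,v\in\mathcal W$,
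$$\operatorname{Lim}\langle F(x+w_n),z\rangle=\langle Fx,z\rangle,\qquad|\operatorname{Lim}\langle F(x+w_n),v_n\rangle|\le|v|\,\nu_{|w|}(x).\tag{3.1}$$

**Lemma 3.1.** *Suppose that Assumption A holds, $r\ge0$ and $t>0$. If $\langle Fy,x-y\rangle>t\nu_{r+t}(y)$, then $\langle Fx,x-y\rangle\ge t\nu_r(x)$.*

**Proof.** Let $|w|\le r$ and $|v|\le1$. Put $x_n=x+w_n$ and $y_n=y+w_n+tv_n$. By (3.1),
$$\operatorname{Lim}\langle Fy_n,x_n-y_n\rangle\ge\langle Fy,x-y\rangle-t\nu_{r+t}(y)>0.$$
By (A1), $\langle Fx_n,x_n-y_n\rangle\ge0$ for most $n$. Hence $\langle Fx,x-y\rangle\ge t\operatorname{Lim}\langle Fx_n,v_n\rangle$. Now take the supremum over $w$ and $v$. □

The next lemma is the only place where the divergence of Osgood's integral is used.

**Lemma 3.2.** *Suppose that Assumption A holds, $Fx\ne0$, and $\nu_r(x)>0$ for some $r$. Then for every $w\in\mathcal W$ there is $r'$ with $\operatorname{Lim}\nu_{r'}(x+w_n)>0$.*

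**Proof.** We may take $x=0$. Call a bounded sequence $(y_n)$ *flat* if $\operatorname{Lim}\nu_r(y_n)=0$ for all $r$. For bounded $(z_n)$ we have
$$(y_n)\text{ flat and }\operatorname{Lim}\langle Fy_n,z_n-y_n\rangle>0\quad\Longrightarrow\quad(z_n)\text{ flat}.\tag{3.2}$$
Indeed, Lemma 3.1 gives $t\operatorname{Lim}\nu_r(z_n)\le\operatorname{Lim}\langle Fz_n,z_n-y_n\rangle<\infty$ for all $r$ and $t$.

Suppose that $w\in\mathcal W$ is flat. The set of $s\in[0,1]$ for which $sw$ is flat is closed and does not contain $0$. After rescaling $w$, we may assume that its least element is $1$. Put $R=|w|$, and let $\omega$ be an Osgood modulus of $F$ on $B_{3R}$. Define the continuous function
$$f(s)=\operatorname{Lim}\langle F(sw_n),w_n\rangle.$$

Choose $z$ near $0$ such that $\langle F0,z\rangle>0$ and $\nu_r(z)>0$ for some $r$. The constant sequence $z$ is not flat, so (3.2) gives $\langle F0,z\rangle-f(1)\le0$. Hence $f(1)>0$, and there are $c>0$ and $s_0\in(0,1)$ with $f>c$ on $[s_0,1]$.

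Since $\int_{s_0}^1ds/\omega(R(1-s))=\infty$, there are $s_0<s_1<\dots<s_J<1$ such that the numbers
$$\delta_j=\frac{c\,(s_{j+1}-s_j)}{2R\,\omega(R(1-s_j))},\qquad 0\le j<J,$$
have sum at least $2$. Put $t_0=2$ and $t_{j+1}=\max\{t_j-\delta_j,0\}$, so that $t_J=0$. For most $k$ and all $j<J$,
$$|\langle F0,w_k\rangle|<f(1),\qquad\langle F(s_jw_k),w_k\rangle>c,\qquad\nu_{2R}(s_jw_k)\le2\omega(R(1-s_j)).$$
The last inequality holds because $\operatorname{Lim}\nu_{2R}(w_k)=0$.

Fix such a $k$ and put $y^j_n=s_jw_k+t_jw_n$. Then
$$\operatorname{Lim}_n\langle Fw_n,y_n^0-w_n\rangle=s_0\langle F0,w_k\rangle+f(1)>0,$$
so $(y_n^0)$ is flat. By (3.1),
$$\operatorname{Lim}_n\langle Fy_n^j,y_n^{j+1}-y_n^j\rangle>c(s_{j+1}-s_j)-\delta_jR\,\nu_{2R}(s_jw_k)\ge0.$$
By (3.2) and induction, the constant sequence $y_n^J=s_Jw_k$ is flat. Thus, for most $k$, we have $\nu_r(s_Jw_k)=0$ for all $r$. So $s_Jw$ is flat, which contradicts $s_J<1$. □

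We now combine all the radii in one function. Put
$$\Lambda(r)=(1+r)^{1/3},\qquad h(x)=\sup_{r\ge0}\frac{\nu_r(x)}{\Lambda(r)},$$
and note that $\Lambda(r+s)\le\Lambda(r)\Lambda(s)$. For $\beta>0$, Lemma 3.1 with $t=\beta/(\Lambda(\beta)\Lambda(r))\le\beta$, applied for every $r$, gives
$$\langle Fy,x-y\rangle>\beta h(y)\quad\Longrightarrow\quad\langle Fx,x-y\rangle\ge\frac{\beta}{\Lambda(\beta)}\,h(x).\tag{3.3}$$

**Lemma 3.3.** *There is an absolute constant $K$ with the following property. Suppose that Assumption A holds, $E$ is separable and reflexive, and $\mathcal W$ consists of all weakly null sequences. Suppose that $F0\ne0$, $h(0)>0$, and $\|Fx\|\le H\Lambda(\|x\|)$ on an s-open set $V\ni0$. Then $0<\operatorname{Lim}h(y_n)\le H\Lambda(|y|)$ for all $y\in\mathcal W$. Moreover, if*
$$m(y,d)=\frac{\operatorname{Lim}\langle Fy_n,d_n\rangle}{\operatorname{Lim}h(y_n)},\qquad\mathcal N(r)=\sup\{m(y,d):y,d\in\mathcal W,\ |y|\le r,\ |d|\le1\},$$
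*then $\mathcal N(1)\le K$.*

**Proof.** For $x\in V$ we have $\nu_r(x)\le H\Lambda(\|x\|+r)$, so $h(x)\le H\Lambda(\|x\|)$. This gives the upper bound for $\operatorname{Lim}h(y_n)$.

For each $r$, the numbers $\operatorname{Lim}h(y_n)$ with $|y|\le r$ are bounded away from zero. Otherwise, since the weak topology of $B_r$ is metrizable, a diagonal choice would give $y\in\mathcal W$ with $h(y_n)\to0$, contrary to Lemma 3.2. In particular $\mathcal N(2)<\infty$.

For $N\ge1$ put $T=N^{1/2}$, $\tau=48N$ and $\Delta=N^{-1/4}$. Choose $K\ge1$ so large that $\sum_{j\ge0}(2^jK)^{-1/4}\le1$ and, for all $N\ge K$,
$$2\tau^{4/3}\le NT,\qquad(T+3)^{4/3}<N\Delta/2.\tag{3.4}$$
We claim that
$$r\le2,\quad\mathcal N(r)>N\ge K\quad\Longrightarrow\quad\mathcal N(r+N^{-1/4})>2N.\tag{3.5}$$
If $\mathcal N(1)>K$, iterating (3.5) gives $\mathcal N(2)=\infty$. So it suffices to prove (3.5).

Choose $y,d$ with $|y|\le r$, $|d|\le1$ and $m(y,d)>N$. Replace $d$ by $y/2$ if this increases $m(y,d)$, and put $P_k=\langle Fy_k,d_k\rangle$. For most $k$,
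$$P_k>Nh(y_k),\qquad\langle Fy_k,y_k\rangle<3P_k,\qquad\langle F0,y_k\rangle+T\operatorname{Lim}_nP_n>NT\operatorname{Lim}_nh(y_n).$$
Fix such a $k$, and put
$$x_n=y_k+y_n+Td_n,\qquad z_k=y_k+\Delta d_k.$$
By (3.4), $(T+2)\nu_{T+2}(y_k)<\Delta P_k/2$. Hence (3.1) shows that, for most $n$,
$$\langle Fy_n,x_n-y_n\rangle>NTh(y_n),\qquad\langle Fx_n,x_n-y_n\rangle<4P_k,\tag{3.6}$$
$$\langle Fx_n,z_k-x_n\rangle>\Delta P_k/2.\tag{3.7}$$

Fix such an $n$. Let $s\ge0$ and $t=\tau/\Lambda(s/\tau)\le\tau$. Since $1+s+\tau\le2\tau(1+s/\tau)$, we have $t\Lambda(s+t)\le2\tau^{4/3}\le NT$. By (3.6) and Lemma 3.1,
$$\nu_s(x_n)\le\frac{4P_k}{\tau}\Lambda(s/\tau),\quad\forall\,s\ge0.\tag{3.8}$$
Next let $s\ge0$ and $t=\Delta\tau/(16\Lambda(s/\tau))\le\tau$. By (3.8),
$$t\nu_{s+t}(x_n)\le2^{1/3}\Delta P_k/4<\Delta P_k/2.$$
So (3.7) and Lemma 3.1 give $t\nu_s(z_k)\le\langle Fz_k,z_k-x_n\rangle$. The right side tends to $\Delta\langle Fz_k,d_k\rangle$ as $n\to\infty$. Since $\Lambda(s/\tau)\le\Lambda(s)$, it follows that
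$$\langle Fz_k,d_k\rangle\ge\frac\tau{16}h(z_k)=3Nh(z_k).$$
This holds for most $k$, so $m(y+\Delta d,d)\ge3N$. This proves (3.5). □

**Lemma 3.4.** *Suppose that (A1) and (A2) hold and that $F$ is not monotone. Suppose that $F$ has modulus $\ell(R)\omega$ on $B_R$ for every $R$, where $\ell\ge1$ is nondecreasing, and either $\ell$ is constant or $\omega(t)=t$. Then for every $x_0\in E$ there are an s-open set $V\ni x_0$ and a constant $c_0$ such that*
$$\|Fx\|\le c_0\,\ell(\|x\|+c_0),\quad\forall\,x\in V.$$

**Proof.** Choose $x_1,x_2$ such that, with $d=x_2-x_1$, the number $4c=\langle Fx_1-Fx_2,d\rangle$ is positive. By (A2), the set
$$W=\{w\in E:|\langle F(x_i+w)-Fx_i,d\rangle|<c,\ i=1,2\}$$
is s-open, and it contains $0$. Below, $c_1,c_2,c_3$ are positive constants independent of $w\in W$.

Let $w\in W$, $y=x_1+w$ and $\theta=\langle Fy,d\rangle$. Then $|c-\theta|\le c_1$ and $\langle F(y+d),d\rangle<\theta-2c$. Put $R=\|y\|+\|d\|+1$.

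Suppose that $\|Fy\|\ge2c_1$. Choose $u$ with $\langle Fy,u\rangle=c-\theta$ and $\|u\|\le2c_1/\|Fy\|\le1$, and put $z=y+d+u$. Then $\langle Fy,z-y\rangle=c>0$. By (A1),
$$\begin{aligned}0\le\langle Fz,d+u\rangle&=\langle F(y+d),d\rangle+\langle Fy,u\rangle+\langle Fz-F(y+d),d\rangle+\langle Fz-Fy,u\rangle\\&<-c+\ell(R)\big[\|d\|\,\omega(\|u\|)+\omega(\|d\|+1)\,\|u\|\big].\end{aligned}$$
In both cases of the hypothesis this forces $\|u\|\ge c_2/\ell(R)$.

Therefore $\|Fy\|\le c_3\ell(R)$ for every $w\in W$. Since $x_0+w$ lies at the fixed distance $\|x_0-x_1\|$ from $y$, the lemma follows with $V=x_0+W$. □

We can now prove the growth theorem. Its main case is $V=E$.

**Theorem 3.1.** *Let $E$ be $p$-uniformly smooth, $1<p\le2$, and let $\vartheta=(p-1)/(p+1)$. Suppose that Assumption A holds, that $V\subset E$ is s-open, and that*
$$\|Fx\|=o(\|x\|^\vartheta)\quad\text{as }\|x\|\to\infty,\ x\in V.$$
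*Then $F$ is completely continuous at every point of $V\cap\operatorname{supp}F$.*

**Proof.** *Step 1: reductions.* Suppose not. By (T1) and a translation, we may assume that $0\in V$, $F0\ne0$, and $F$ is not completely continuous at $0$. Then there are $w_n\rightharpoonup0$ and unit vectors $e_n'$ with $\inf_n\langle Fw_n-F0,e_n'\rangle>0$. Pass to a subsequence with $e_n'\rightharpoonup e'$, and put $e_n=(e_n'-e')/2$. Then
$$e_n\rightharpoonup0,\qquad\|e_n\|\le1,\qquad\alpha:=\operatorname{Lim}\langle Fw_n,e_n\rangle>0.$$
Let $Y$ be the closed span of the $w_n$, the $e_n$ and one vector not annihilated by $F0$. The operator $x\mapsto Fx|_Y$ on $Y$ inherits all these properties. So we may assume that $E$ is separable. Let $\mathcal W$ consist of all weakly null sequences, and fix $D>0$ with $\operatorname{Lim}\langle Fw_n,w_n\rangle\le D$.

For $\rho\ge1$ put
$$H=H(\rho)=\sup_{x\in V}\frac{\|Fx\|}{\Lambda(\|x\|/\rho)}.$$
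For every $\delta>0$ there is $c_\delta$ with $\|Fx\|\le c_\delta+\delta\|x\|^\vartheta$ on $V$. As $\vartheta\le1/3$, this gives $H\le c_\delta+\delta\rho^\vartheta$. Hence
$$H(\rho)=o(\rho^\vartheta).\tag{3.9}$$

Lemma 3.3 applies to $Gx=F(\rho x)$ and the set $V/\rho$. From now on $h$, $m$ and $\mathcal N$ refer to $G$. Put
$$\varepsilon=\rho^{-1/(p+1)},\qquad T=\frac{2D}{\alpha}\,\varepsilon^p,\qquad c_1=\frac{2D}\alpha+|w|.$$
Then
$$T+|w|/\rho\le c_1\varepsilon^p,\qquad \frac{D}{\rho T}=\frac{\varepsilon\alpha}{2},\qquad \varepsilon=\rho^\vartheta\varepsilon^p.$$
Also $\mathcal N(c_1\varepsilon^p)\ge m(w/\rho,e)>0$.

*Step 2: an increment of $\mathcal N$.* Let $r\ge c_1\varepsilon^p$ and $r'=r+c_1\varepsilon^p\le1$. Take $y,d\in\mathcal W$ with $|y|\le r$, $|d|\le1$ and $m=m(y,d)>0$. Put
$$x_{k,n}=w_k/\rho+y_n+Td_n,\qquad u_{k,n}=d_n+\varepsilon e_k,$$
$$h'=\operatorname{LIM}h(x_{k,n}),\qquad\gamma=\operatorname{LIM}\langle Gx_{k,n},d_n\rangle.$$
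Then $\|x_{k,n}\|\le r'$. By (3.1), $\operatorname{LIM}\langle Gx_{k,n},u_{k,n}\rangle=\gamma+\varepsilon\alpha$.

The map $z\mapsto\operatorname{Lim}_n\langle J_pd_n,z\rangle$ belongs to $E^*$, so $\operatorname{LIM}\langle J_pd_n,e_k\rangle=0$. Lemma 2.1 therefore gives
$$\operatorname{LIM}\|u_{k,n}\|\le1+c_E\varepsilon^p.$$

By metrizability, we can choose pairs $(k_j,n_j)$ along which $x_{k,n}$ and $u_{k,n}$ are weakly null, and $h(x_{k,n})$, $\langle Gx_{k,n},u_{k,n}\rangle$ and $\|u_{k,n}\|$ converge to their iterated limits. Lemma 3.3 gives $0<h'\le2H$. Dividing $u_{k,n}$ by $\max\{\|u_{k,n}\|,1+c_E\varepsilon^p\}$, we also obtain
$$(1+c_E\varepsilon^p)\,\mathcal N(r')\ge\frac{\gamma+\varepsilon\alpha}{h'}.\tag{3.10}$$

To estimate $\gamma$, observe that
$$\operatorname{LIM}\langle Gy_n,x_{k,n}-y_n\rangle=Tm\operatorname{Lim}h(y_n),\qquad\operatorname{LIM}\langle Gx_{k,n},x_{k,n}-y_n\rangle\le D/\rho+T\gamma.$$
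Apply (3.3) with $0<\beta<Tm$, and let $\beta\to Tm$. Since $1/\Lambda(\beta)\ge1-\beta$ and $m\le K$,
$$D/\rho+T\gamma\ge T(m-K^2T)\,h'.$$
Thus $\gamma+\varepsilon\alpha\ge(m-K^2T)h'+\varepsilon\alpha/2$. Insert this in (3.10), use $h'\le2H$ and $\mathcal N(r')\le K$, and take the supremum over $y$ and $d$. We obtain
$$\mathcal N(r+c_1\varepsilon^p)\ge\mathcal N(r)+\Big(\frac{\alpha\rho^\vartheta}{4H}-c_2\Big)\varepsilon^p,\qquad c_2=\frac{2DK^2}\alpha+c_EK.\tag{3.11}$$

*Step 3: conclusion.* The constants $\alpha,c_1,c_2,K$ do not depend on $\rho$. For large $\rho$, the bracket in (3.11) is positive by (3.9), and (3.11) can be applied at least $1/(2c_1\varepsilon^p)$ times in succession. Hence
$$K\ge\mathcal N(1)\ge\frac1{2c_1}\Big(\frac{\alpha\rho^\vartheta}{4H(\rho)}-c_2\Big).$$
As $\rho\to\infty$, this contradicts (3.9). □

**Theorem 3.2.** *Let $E$ be $p$-uniformly smooth, $1<p\le2$, and let $F:E\to E^*$ be quasimonotone and weakly sequentially continuous. Suppose that $F$ is Lipschitz on each ball $B_R$, with least constant*
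$$L(R)=o\big(R^{(p-1)/(p+1)}\big).$$
*Then $F$ is monotone on $E$, or $F$ is completely continuous at every point of $\operatorname{supp}F$.*

**Proof.** Suppose that $F$ is not monotone. Apply Lemma 3.4 with $\ell=1+L$ and $\omega(t)=t$. Every point then lies in an s-open set on which $\|Fx\|=o(\|x\|^\vartheta)$. Now apply Theorem 3.1. □

When one modulus serves on the whole space, no geometric assumption is needed.

**Theorem 3.3.** *Let $E$ be any real Banach space. Let $F:E\to E^*$ be quasimonotone, weakly sequentially continuous, and Osgood continuous on $E$ with a single modulus $\omega$. Then $F$ is monotone on $E$, or $F$ is completely continuous at every point of $\operatorname{supp}F$.*

**Proof.** Suppose that $F$ is not monotone. By Lemma 3.4, every point lies in an s-open set on which $F$ is bounded. Let $v$ be a weakly null sequence with $|v|=1$, and take $\mathcal W=\mathbb Rv$. Then
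$$\nu(x):=\sup_r\nu_r(x)=\sup_{t\in\mathbb R}|\operatorname{Lim}\langle F(x+tv_n),v_n\rangle|$$
is finite and has modulus $\omega$. Applying Lemma 3.1 for all $r$ and all $t$ with $t\nu(y)<\langle Fy,z-y\rangle$, we get
$$\langle Fy,z-y\rangle>0\quad\Longrightarrow\quad\nu(z)\langle Fy,z-y\rangle\le\nu(y)\langle Fz,z-y\rangle.\tag{3.12}$$

*Step 1.* We show that if $Fx\ne0$ and $\nu(x)>0$, then
$$|\operatorname{Lim}\langle F(x+sv_k),v_k\rangle|\le\operatorname{Lim}\nu(x+sv_k),\quad\forall\,s\in\mathbb R.\tag{3.13}$$
Since $v$ may be replaced by $-v$, it suffices to treat $s\ge0$. Put
$$f(s)=\operatorname{Lim}\langle F(x+sv_k),v_k\rangle,\qquad a(s)=\operatorname{Lim}\nu(x+sv_k),\qquad\mu(s)=\frac{f(s)}{a(s)}.$$
Here $a(s)>0$ by Lemma 3.2, and $f(0)=0$. If $f(s)<0$ for some $s>0$, then (3.12) with $y=x+sv_k$ and $z=x$ gives $-sf(s)\nu(x)\le0$, which is false. So $\mu\ge0$, and we must prove $\mu\le1$.

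Let $r,s\ge0$ and $T,\Delta>0$ satisfy $\Delta\mu(s)>r+T$. Put
$$x_{k,n}=x+sv_k+(r+T)v_n,\qquad b=\operatorname{LIM}\nu(x_{k,n}).$$
Note that $\operatorname{LIM}\langle Fx_{k,n},v_n\rangle\le a(s)$. Apply (3.12) with $y=x+rv_n$ and $z=x_{k,n}$, and pass to the iterated limit. This gives
$$bT\mu(r)\le a(s)\big(s\mu(s)+T\big),$$
which is also trivially true when $\mu(r)=0$. Next apply (3.12) with $y=x_{k,n}$ and $z=x+(s+\Delta)v_k$. This gives
$$a(s)\big(\Delta\mu(s)-r-T\big)\le b\,\Delta\,\mu(s+\Delta).$$
In particular $\mu(s+\Delta)>0$. Eliminating $b$,
$$\mu(r)\Big(\mu(s)-\frac{r+T}\Delta\Big)\le\Big(1+\frac{s\mu(s)}T\Big)\mu(s+\Delta).\tag{3.14}$$

If $\mu(s)>1$, take $r=s+\Delta$ in (3.14), cancel $\mu(r)$, and let first $\Delta$ and then $T$ tend to infinity. We get $\mu(s)\le2$. So $\mu^*=\sup\mu$ is finite. Now take $r=s$ with $\mu(s)>0$ and pass to the same limits. We get $\mu(s)^2\le\mu^*$. Hence $\mu^*\le1$, which proves (3.13).

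*Step 2.* We show that $\nu(x)=0$ whenever $Fx\ne0$. Suppose that $Fx_0\ne0$ and $\nu(x_0)>c>0$. Let $V\ni x_0$ be an s-open set on which $F$ is bounded. We construct $x_j\in V$ and $k_1<k_2<\cdots$ such that
$$Fx_j\ne0,\qquad\nu(x_j)>c,\qquad|\langle Fx_j,v_{k_i}\rangle|>c\quad(1\le i\le j).$$
Given $x_j$, choose $t$ with $|\operatorname{Lim}\langle F(x_j+tv_k),v_k\rangle|>c$. By (3.13) and (A2), the choice $x_{j+1}=x_j+tv_k$, $k_{j+1}=k$ works for most $k$.

The bounded sequence $(Fx_j)$ has a weak$^*$ cluster point $\xi\in E^*$, and $|\langle\xi,v_{k_i}\rangle|\ge c$ for all $i$. This contradicts $v_n\rightharpoonup0$. As $v$ was arbitrary, we have proved
$$\operatorname{Lim}\langle F(x+tw_n),w_n\rangle=0\quad\text{whenever }Fx\ne0,\ w_n\rightharpoonup0,\ t\in\mathbb R.\tag{3.15}$$

*Step 3.* By (T1), it remains to prove complete continuity at a point $x$ with $Fx\ne0$. Suppose that $w_n\rightharpoonup0$ and $\langle F(x+w_n)-Fx,e_n\rangle>2\delta>0$ with $\|e_n\|=1$. Choose $d$ with $\langle Fx,d\rangle=1$, and put
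$$u_n=e_n-(\langle Fx,e_n\rangle+\delta)\,d,\qquad U=\sup_n\|u_n\|.$$
Then $\langle Fx,u_n\rangle=-\delta$ and $\operatorname{Lim}\langle F(x+w_n),u_n\rangle\ge\delta$.

Choose $\eta>0$ such that $y=x-\eta d$ satisfies $\langle Fy,d\rangle>1/2$. Let $B$ be a bound for $\|F\|$ on an s-open set containing $y$. Choose $s>0$ with $U\omega(sU)\le\delta/2$ and $sUB<\eta/2$, and put $z_n=x+su_n$. Then $\langle Fz_n,u_n\rangle\le-\delta/2$.

By (3.15), $\operatorname{Lim}\langle F(x+w_n),su_n-w_n\rangle\ge s\delta>0$. By quasimonotonicity, $\langle Fz_n,su_n-w_n\rangle\ge0$ for most $n$, and so $\langle Fz_n,-w_n\rangle\ge s\delta/2$. Hence, for a large fixed $T$, we have $\langle Fz_n,y-Tw_n-z_n\rangle>0$ for most $n$. Quasimonotonicity and (3.15) now give
$$0\le\operatorname{Lim}\langle F(y-Tw_n),-\eta d-Tw_n-su_n\rangle\le-\eta/2+sUB<0,$$
a contradiction. □

**Corollary 3.1.** *In any real Banach space, an operator that satisfies (1.3) and does not vanish identically on any ball is monotone or completely continuous.*

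**Proof.** Apply Theorem 3.3 with a linear modulus. □

**Corollary 3.2.** *Let $F$ be a monotone, weakly sequentially continuous operator on a real Hilbert space that is Lipschitz on bounded sets. If $\|Fx\|=o(\|x\|^{1/3})$, then $F$ is completely continuous at every point.*

**Proof.** Given $x_0$, choose $\xi$ with $Fx_0+\xi\ne0$. Apply Theorem 3.1 to the monotone operator $F+\xi$. □

## 4. Illustration and sharpness

In this section, we test the exponent, the Osgood condition and the restriction to $\operatorname{supp}F$.

**Example 4.1 (the exponent is optimal).** Let $1<p\le2$ and $q=p/(p-1)\ge2$. For $x\in\ell_p$ define $y=Mx$ recursively by
$$y_k+|y_k|^{q-2}y_kS_k=x_k,\qquad S_k=\sum_{j\le k}|y_j|^q.\tag{4.1}$$
The left side is odd, strictly increasing and unbounded in $y_k$. So $y_k$ is a continuous function of $x_1,\dots,x_k$, and $|y_k|\le|x_k|$. By (T2), $M:\ell_p\to\ell_q$ is weakly sequentially continuous. It vanishes only at $0$. For the unit vectors $e_k$ we have $M(2e_k)=e_k$, so $M$ is not completely continuous.

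Let $\Phi:\mathbb R^n\to\mathbb R^n$ be the map $y\mapsto x$ in (4.1). For $v\in\mathbb R^n$ put $c_k=|y_k|^{q-2}y_kv_k$. Then
$$\langle\Phi'(y)v,v\rangle=\|v\|_2^2+(q-1)\sum_k|y_k|^{q-2}S_kv_k^2+q\sum_{j\le k}c_jc_k\ge\|v\|_2^2,$$
because $2\sum_{j\le k}c_jc_k=(\sum_kc_k)^2+\sum_kc_k^2$. Integrating along segments and letting $n\to\infty$, we get
$$\langle Mx-Mx',x-x'\rangle\ge\|Mx-Mx'\|_2^2\ge\|Mx-Mx'\|_q^2.$$
Thus $M$ is monotone and 1-Lipschitz.

By (4.1), $|x_k|^p\ge(S_k-S_{k-1})S_k^p$. Summing gives $(p+1)\|x\|_p^p\ge\|Mx\|_q^{q(p+1)}$, and hence
$$\|Mx\|_q\le2\|x\|_p^\vartheta.$$
So Theorem 3.1 fails with $O$ in place of $o$, even for monotone Lipschitz operators.

Now put $Fx=(2+\sin x_1)Mx$. This operator is pseudomonotone and weakly sequentially continuous. It vanishes only at $0$ and is not completely continuous. Its Lipschitz constant on $B_R$ is at most $3+2R^\vartheta$.

The first coordinate $\varphi(t)$ of $M(te_1)$ is 1-Lipschitz and tends to infinity with $t$. Hence $(2+\sin t)\varphi(t)$ is not nondecreasing, and $F$ is not monotone. So Theorem 3.2 also fails with $O$ in place of $o$.

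If $P:E\to\ell_p$ is bounded and linear with a bounded linear right inverse, then $P^*MP$ and $P^*FP$ give the same conclusions in $E$. Their zero set $\ker P$ contains no ball. This covers infinite dimensional Hilbert spaces, with $p=2$. It also covers $L_r[0,1]$, $1<r<\infty$, with $p=\min\{r,2\}$, since $L_r[0,1]$ contains complemented copies of $\ell_r$ and $\ell_2$.

**Theorem 4.1.** *Let $E$ be an infinite dimensional uniformly convex or uniformly smooth Banach space, and let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$. Then there is a bounded, pseudomonotone, weakly sequentially continuous operator $F:E\to E^*$, with modulus $\omega$ and $\operatorname{supp}F=E$, that is neither monotone nor completely continuous.*

**Proof.** The space $E^*$ is superreflexive. Choose a normalized basic sequence $(f_k)$ in $E^*$. In this proof $q$ is the exponent given by Lemma 2.2, and $p=q/(q-1)$.

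*Step 1: an auxiliary function.* Put $\beta(t)=t/\omega(t)$ for $0<t\le1$, and $\beta(t)=\beta(1)$ for $t\ge1$. By concavity, $\beta$ is nondecreasing. Define $\sigma(0)=0$ and
$$\frac t{\sigma(t)}=\frac1p\int_1^\infty\beta(tr)\,r^{-1-1/p}\,dr,\qquad\text{equivalently}\qquad\frac{t^{1/q}}{\sigma(t)}=\frac1p\int_t^\infty\beta(s)\,s^{-1-1/p}\,ds.$$
The first formula shows that $\sigma(t)/t$ is nonincreasing, so $\sigma$ is subadditive. It also shows that $\sigma\le2\omega$ on $[0,2]$ and that $\sigma(t)=\omega(1)t$ for $t\ge1$. The second shows that $\sigma(t)^q/t$ is increasing. Thus $\sigma$ is continuous and strictly increasing, and
$$\sum_k\sigma(t_k)^q\le\sigma\Big(\sum_kt_k\Big)^q\qquad(t_k\ge0).\tag{4.2}$$
Moreover,
$$\int_0^1\frac{dt}{\sigma(t)}=\frac1p\int_1^\infty\Big(\int_0^1\frac{ds}{\omega(s)}+\beta(1)\log r\Big)r^{-1-1/p}\,dr<\infty.$$
So the relation $|s|=\int_0^{\psi(s)}dt/\sigma(t)$ defines an even, strictly convex $C^1$ function $\psi$ on $\mathbb R$, with $\psi(0)=0$ and $\psi'(s)=\operatorname{sgn}(s)\,\sigma(\psi(s))$.

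*Step 2: an operator on $\ell_p$.* For $x\in\ell_p$ put $\Psi_0=0$, $\Psi_k=\sum_{j\le k}\psi(x_j)$, and
$$a_k=\min\{\Psi_k,1\}-\min\{\Psi_{k-1},1\},\qquad(Ax)_k=\operatorname{sgn}(x_k)\,a_k,\qquad(Gx)_k=\operatorname{sgn}(x_k)\,\sigma(a_k).$$
By (4.2), $\|Gx\|_q\le\sigma(1)$. Since $0\le a_k\le\psi(x_k)$, the coordinates of $A$ and $G$ are continuous. By (T2), $G$ is weakly sequentially continuous. It vanishes only at $0$.

We claim that
$$\|Ax-Ay\|_1\le2\sigma(1)\|x-y\|_p.$$
It suffices to prove this in $\mathbb R^n$. Along the segment $z=x+\theta(y-x)$, each $\Psi_k$ is strictly convex in $\theta$, unless $x_j=y_j$ for all $j\le k$. If some $\Psi_k$ is identically $1$ on the segment, then $Ax=Ay$. Otherwise no $\Psi_k$ equals $1$, except at finitely many $\theta$.

Near any other $\theta$, let $k$ be the first index with $\Psi_k>1$, or $k=n+1$ if there is none. Then $(Az)_j=\operatorname{sgn}(z_j)\psi(z_j)$ for $j<k$. If $k\le n$, then $(Az)_k=\pm(1-\Psi_{k-1})$ with a fixed sign, and the later coordinates vanish. Hence
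$$\Big\|\frac{d}{d\theta}Az\Big\|_1\le2\sum_{j<k}|(Gz)_j|\,|y_j-x_j|\le2\sigma(1)\|x-y\|_p,$$
which proves the claim.

By subadditivity, $|(Gx-Gy)_k|\le2\sigma(|(Ax-Ay)_k|)$. So (4.2) gives $\|Gx-Gy\|_q\le2\sigma(\|Ax-Ay\|_1)$. Since $\|Ax-Ay\|_1\le2$ and $\omega$ is concave, $G$ has modulus $c\,\omega$ for some constant $c$.

*Step 3: $G$ is pseudomonotone.* Let $\hat x_j$ have the sign of $x_j$ and satisfy $\psi(\hat x_j)=a_j$. Then $(Gx)_j=\psi'(\hat x_j)$ and $\sum_j\psi(\hat x_j)\le1$.

Let $k(x)\le\infty$ be the first index with $\Psi_k\ge1$. Then $\hat x_j=x_j$ for $j<k(x)$. If $k=k(x)$ is finite, then $\hat x_j=0$ for $j>k$, the sum $\sum_j\psi(\hat x_j)$ equals $1$, and $e(x):=|x_k|-|\hat x_k|\ge0$.

It suffices to show that if $Gx\ne Gy$, then one of $\langle Gx,y-x\rangle$ and $\langle Gy,x-y\rangle$ is negative. If $k(x)=k(y)=\infty$, this follows from the strict convexity of $\psi$. Otherwise label the points so that $k=k(x)\le k(y)$, with $e(x)\ge e(y)$ in case of equality. Then $|y_k-\hat y_k|\le e(x)$. Since $\hat x\ne\hat y$, strict convexity gives
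$$\langle Gx,y-x\rangle\le\sum_j\psi'(\hat x_j)(\hat y_j-\hat x_j)<\sum_j\psi(\hat y_j)-1\le0.$$

The operator $G$ is not monotone. Indeed, let $\psi(\lambda)=1$ with $\lambda>0$, and take $x=\lambda e_2$ and $y=\lambda e_1+3\lambda e_2$. Then $Gx=\sigma(1)e_2$ and $Gy=\sigma(1)e_1$, so $\langle Gy-Gx,y-x\rangle=-\lambda\sigma(1)<0$.

*Step 4: transfer to $E$.* By Lemma 2.2, $Px=(\langle f_k,x\rangle)_k$ defines a bounded operator $P:E\to\ell_p$. Its adjoint $P^*a=\sum_ka_kf_k$ is injective. Put $F=c'P^*GP$, where $c'>0$ is so small that $F$ has modulus $\omega$. Then $F$ is bounded, pseudomonotone and weakly sequentially continuous. Its zero set $\ker P$ contains no ball.

By the Hahn–Banach theorem and reflexivity, there is a bounded sequence $(z_k)$ in $E$ with $Pz_k=e_k$. In particular $F$ is not monotone, by Step 3. A subsequence of $(z_k)$ converges weakly to a point of $\ker P$, while $\|Fz_k\|$ is a positive constant. So $F$ is not completely continuous. □

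Thus, in these spaces, the alternative of Theorem 3.3 holds for a given modulus if and only if it is an Osgood modulus. Since the example is bounded, Osgood's condition cannot be weakened in Theorem 3.1 either.

**Example 4.2 (the restriction to $\operatorname{supp}F$ is needed).** On $\ell_2$ put
$$\chi(s)=\operatorname{sgn}(s)\min\{1,(|s|-1)_+\},\qquad g_k(x)=\min\Big\{|\chi(x_k)|,\ \min_{j<k}(1-|x_j|)_+\Big\},$$
where the inner minimum is omitted for $k=1$. Define
$$(Fx)_j=\chi(x_j)\Big(2^{-j}+\sum_{k\le j}2^{k-j}g_k(x)\Big).$$
Each $g_k$ is 1-Lipschitz, and at most one $g_k(x)$ is nonzero. So the bracket is a bounded Lipschitz map into $\ell_2$. Hence $F$ is bounded and Lipschitz. It is weakly sequentially continuous by (T2).

Since $g_k(x)\chi(x_j)=0$ for $j<k$, we have
$$Fx=\Big(1+\sum_k2^kg_k(x)\Big)\big(2^{-j}\chi(x_j)\big)_j.$$
This is a positive function times a monotone operator, so $F$ satisfies (1.3). It is not completely continuous at $0$, because $F(2e_k)=(1+2^{-k})e_k$. It is not monotone, because $\langle Fy-Fx,y-x\rangle=-1$ for $x=2e_2$ and $y=e_1+3e_2$. In agreement with Theorem 3.3, $F$ vanishes on $B_1$.

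## 5. Conclusion

Apart from operators that vanish on a ball, hypothesis (1.3) admits only monotone operators and completely continuous ones, in every real Banach space. In infinite dimensional Hilbert spaces and in $L_r[0,1]$, $1<r<\infty$, we have located the limits of this rigidity at both scales. At small distances the threshold is Osgood's condition. At large distances it is growth of the Lipschitz constant like $R^{(p-1)/(p+1)}$ with $p=\min\{r,2\}$, which is $R^{1/3}$ in Hilbert space. These results concern hypotheses imposed on the whole space, as in [1, 7]. They make no claim about operators that are pseudomonotone only on the feasible set.
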